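# Variance growth of path-space particle approximations of additive functionals, with exact asymptotics under uniform mixing

Claude

*Autonomous unpublished manuscript*

## Summary

The simplest particle estimate of the score, or of any smoothed additive functional in a state space model, averages over the ancestral paths of $N$ particles. Its asymptotic variance is known to grow at least quadratically with the record length $n$ when the hidden chain is nearly independent. We remove this restriction. For nondegenerate square-integrable functionals and data from a stationary ergodic model, we prove quadratic growth without any mixing condition, with a constant that cannot be improved. For the bootstrap filter, a uniformly mixing model and a nondegenerate functional with bounded terms, we then find the variance to first order as $n$ and $N$ grow at any relative rate. In that setting the centred error is asymptotically normal if and only if $\min(n/N,N/n)\to0$. When $n$ and $N$ are comparable, it is asymptotically a normal scale mixture governed by Kingman's coalescent.

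*Some key words:* Additive functional; Coalescent; Observed information; Particle method; Path degeneracy; Score; State space model.

## 1. Introduction

State space models treat a time series as a noisy record of a hidden Markov chain; see Cappé et al. (2005). We consider processes on Polish spaces with

$$X_1\sim\mu(\cdot),\qquad X_k\mid(X_{k-1}=x)\sim f(\cdot\mid x),\qquad Y_k\mid(X_k=x)\sim g(\cdot\mid x),\tag{1}$$

where $\mu$, $f$ and $g>0$ are densities with respect to $\sigma$-finite measures. We introduce a dummy state $x_0$ with $f(\cdot\mid x_0)=\mu$. Let $\pi$ be the law of $X_{1:n}=(X_1,\ldots,X_n)$ given the observations $y_{1:n}$. The quantity to be computed is

$$I_n=E_\pi(S),\qquad S=\sum_{k=1}^n\varphi_k(X_{k-1},X_k).\tag{2}$$

By Fisher's identity, each component of the score has this form. The path-space estimate $\hat I_n$ replaces $\pi$ by the weighted ancestral paths of a particle filter with $N$ particles.

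Resampling makes these paths coalesce. Poyiadjis et al. (2011, Thm 1) quantified the effect under the uniform mixing condition

$$\lambda^{-1}\kappa(x')\le f(x'\mid x)\le\lambda\kappa(x'),\qquad 0<g_-\le g(y\mid x)\le g_+<\infty,\tag{3}$$

where $\kappa$ is a positive probability density. They took the bootstrap filter and $\varphi_k=\varphi(x_k)$, with $\varphi$ bounded and $\mathrm{var}_\kappa(\varphi)>0$. They showed that the asymptotic variance of $N^{1/2}(\hat I_n-I_n)$ grows at least quadratically in $n$, provided that $\lambda$ is close enough to 1. Dubarry & Le Corff (2013) compute this variance for independent states and record quadratic growth for general kernels as a belief.

Other work gives upper bounds. For a bounded function of the last $d$ states of the path, the $L_p$ error is of order at most $(d/N)^{1/2}$; see Del Moral et al. (2026), who extend this to certain time-homogeneous noncompact models. Smoothers that use backward kernels have asymptotic variance of order $n$ under uniform mixing (Del Moral et al., 2010; Olsson & Westerborn, 2017; Dau & Chopin, 2023). For $n$ proportional to $N$, Bérard et al. (2014) obtain a lognormal limit for the likelihood estimate. Koskela et al. (2024) show that particle genealogies converge to Kingman's coalescent on a random time scale. None of these results determines the variance or the distribution of $\hat I_n$ as $n$ and $N$ grow together.

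In §2·2 we give a lower bound on the asymptotic variance that holds for any model, data and proposal. It yields the theorem of Poyiadjis et al. for every $\lambda$, and it yields a sharp constant for stationary ergodic models without (3). In §2·3 we approximate the variance for finite $N$. For the bootstrap filter under (3), with bounded terms and data from the stationary model, the result is

$$\mathrm{var}(\hat I_n)\sim\bar v\Big\{n-\frac N{\bar c}\big(1-e^{-\bar cn/N}\big)\Big\}\tag{4}$$

in probability as $n,N\to\infty$ at any relative rate. The constants $\bar c\ge1$ and $\bar v$ are defined in §2·2, and $\bar v$ is assumed positive. The limit distribution is found in §2·4, and §3 applies the results to the score and observed information.

## 2. Variance and limit distribution of the path-space estimate

### 2·1. *The particle approximation*

We use the auxiliary particle filter (Pitt & Shephard, 1999), with one multinomial resampling step at each time. Let $q(x',y\mid x)=q(x'\mid y,x)q(y\mid x)$ be positive wherever $f(x'\mid x)$ is, the first factor being a probability density in $x'$.

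At time $k$, each of $N$ paths $\xi_k^i$ is generated independently given the past. A parent $\xi_{k-1}^a$, with last state $x$, is chosen with probability proportional to $W_{k-1}^aq(y_k\mid x)$. It is extended by a draw $x'$ from $q(\cdot\mid y_k,x)$. The new path receives a normalized weight $W_k^i$ proportional to
$$w_k(x,x')=f(x'\mid x)g(y_k\mid x')/q(x',y_k\mid x).$$
Finally $\hat I_n=\sum_iW_n^iS(\xi_n^i)$. The bootstrap filter has $q(x',y\mid x)=f(x'\mid x)$. The symbols $E$ and $\mathrm{var}$ refer to the particles, with the data fixed, and all normalizing constants are assumed finite.

Let $\eta_k$ be the law with density proportional to $p(x_{1:k-1}\mid y_{1:k-1})q(x_k,y_k\mid x_{k-1})$. The marginal of $\pi$ on $x_{1:k}$ has density

$$h_k=\frac{p(x_{k-1},x_k\mid y_{1:n})\int q(y_k\mid x_{k-1}')\,p(x_{k-1}'\mid y_{1:k-1})\,dx_{k-1}'}{p(x_{k-1}\mid y_{1:k-1})\,q(x_k,y_k\mid x_{k-1})}\ \propto\ w_k(x_{k-1},x_k)\,p(y_{k+1:n}\mid x_k)\tag{5}$$

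with respect to $\eta_k$. Define
$$U_k=E_\pi(S\mid X_{1:k})-I_n,\qquad d_k=U_k-U_{k-1},\qquad v_k=E_\pi(d_k^2),\qquad c_k=E_\pi(h_k),$$
with $U_0=0$. These quantities depend on $n$ but not on $N$. We have $\sum_kv_k=\mathrm{var}_\pi(S)$ and $c_k=\eta_k(h_k^2)\ge1$. By the asymptotic variance we mean

$$\sigma_n^2=\sum_{k=1}^nE_\pi(h_kU_k^2)\in[0,\infty].\tag{6}$$

This is the variance in the central limit theorem for $N^{1/2}(\hat I_n-I_n)$ at fixed $n$. That theorem holds, for example, when $w_k$, $q(y_k\mid\cdot)$ and $\varphi_k$ are bounded (Chopin, 2004; Del Moral, 2004; Johansen & Doucet, 2008). For the bootstrap filter, (6) is expression (A7) of Poyiadjis et al. (2011).

### 2·2. *Quadratic growth without mixing*

For a block length $L\ge1$, put

$$s_{j,L}=\mathrm{var}_\pi\Big(\sum_{i=j+1}^{j+L}\varphi_i\Bigm|X_j,X_{j+L}\Big),\qquad T_{k,L}=\frac1L\sum_{j=1}^{k-L-1}s_{j,L}.\tag{7}$$

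Conditioning on both ends of a block is a familiar device for Markov chains; see Peligrad (2020).

We speak of the *stationary setting* when the following hold: $\mu$ is invariant for $f$; the stationary chain is ergodic; the data are generated by (1); $\varphi_k=\varphi(x_{k-1},x_k,y_k)$ for $k\ge2$; and the $\varphi_k$ are square integrable under the model. In this setting, extend the process to all integer times and write $E_*$ for expectation under it. Let $h_k^*$ be the fraction in (5), evaluated at $(X_{k-1},X_k)$, with $Y_{-\infty:\infty}$ and $Y_{-\infty:k-1}$ in place of $y_{1:n}$ and $y_{1:k-1}$. Define
$$\bar c=E_*(h_0^*)\in[1,\infty],\qquad\bar v=\sup_{L\ge1}L^{-1}E_*(s_{1,L})\in[0,\infty].$$

**Theorem 1.** *Let the $\varphi_k$ be square integrable under $\pi$, and let the proposal be arbitrary.*

(a) *For any model, data and $L$,*
$$\sigma_n^2\ge\sum_{k=1}^nE_\pi(h_kT_{k,L})\ge\sum_{k=1}^n\{E_\pi(T_{k,L}^{1/2})\}^2.\tag{8}$$
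*In particular, if $s_{j,2}\ge s$ for all $j$, then $\sigma_n^2\ge s(n-2)(n-3)/4$ for $n\ge2$. If (3) holds, with any $\lambda$, and $\varphi_k=\varphi(x_k)$, one may take $s=\lambda^{-3}(g_-/g_+)\,\mathrm{var}_\kappa(\varphi)$.*

(b) *In the stationary setting with $\bar v>0$, we have $\liminf_n n^{-2}\sigma_n^2\ge\bar v/2$ almost surely. Moreover, for every $a<\bar c\bar v/2$, the probability that $\sigma_n^2>an^2$ tends to 1.*

All proofs are in the Appendix. The condition $\bar v>0$ is mild: it can fail only if $\varphi_2+\varphi_3$ is almost surely determined by $(X_1,X_3,Y_2,Y_3)$. Corollary 1 below shows that the constant $\bar c\bar v/2$ is attained.

### 2·3. *The variance for a finite number of particles*

The remaining results use the following condition.

*Condition 1.* There are constants $b\ge1$ and $\rho\in(0,1)$ such that, for all $k\le n$, we have $|\varphi_k|\le b$, and $b^{-1}\le h_k\le b$ wherever $q>0$. In addition, for all $x,x'$ and $1\le j<k\le n$,
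$$\|\pi(X_k\in\cdot\mid X_j=x)-\pi(X_k\in\cdot\mid X_j=x')\|_{\rm TV}\le b\rho^{k-j}.\tag{9}$$

Under (3), each transition of $\pi$ after time 1 dominates $\lambda^{-2}$ times a probability measure that does not depend on the current state. Also $p(y_{k+1:n}\mid x)$ varies with $x$ by a factor of at most $\lambda^2$. Hence, for uniformly bounded $\varphi_k$, Condition 1 holds for every $\lambda$, uniformly in $n$ and the data, whenever the $w_k$ are uniformly bounded above and away from zero. This includes the bootstrap and fully adapted filters.

Put $\ell=\min(n,N)$, $\Lambda=n\ell/N$ and

$$t_k=\frac1N\sum_{j=k}^nc_j,\qquad\Gamma=\sum_{k=1}^nv_k(1-e^{-t_k}).\tag{10}$$

**Theorem 2.** *Assume Condition 1. There are constants $C$ and $N_0$, depending only on the constants in the assumptions, such that the following hold for $N\ge N_0$.*

(a) *For all $n$, $|E(\hat I_n)-I_n|\le Cn/N$. For $n\le N^2$,*
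$$|\mathrm{var}(\hat I_n)-\Gamma|\le C\Lambda\,(\ell^{-1/2}+n^{1/2}/N).\tag{11}$$

(b) *For the bootstrap filter under (3), and for all $n$,*
$$|\mathrm{var}(\hat I_n)-\Gamma|\le C\Lambda\,\{n^{-1/2}+(N^{-1}\log N)^{1/2}\}.\tag{12}$$

(c) *We have $\Gamma\le C\Lambda$. If $\mathrm{var}_\pi(S)\ge n/b$, then also $\Gamma\ge\Lambda/C$.*

The proof of Theorem 1 shows that $\mathrm{var}_\pi(S)\ge s(n-3)/2$. Thus, under the hypotheses of Poyiadjis et al. (2011) with $\lambda$ unrestricted, $\mathrm{var}(\hat I_n)/\Gamma\to1$ as $\min(n,N)\to\infty$, uniformly in the data.

In (10), $v_k$ is the part of the posterior variance of $S$ that arises at time $k$. The factor $1-e^{-t_k}$ acts as the probability that two ancestral paths share their ancestor at that time. For stationary data the sum can be evaluated.

**Corollary 1.** *Consider the bootstrap filter in the stationary setting, under (3) and with uniformly bounded $\varphi_k$. Then $\bar c$ and $\bar v$ are finite and, in probability as $n\to\infty$,*
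$$\frac{\sigma_n^2}{n^2}\to\frac{\bar c\bar v}2,\qquad\sup_{N\ge1}\frac1\Lambda\Big|\Gamma-\bar v\Big\{n-\frac N{\bar c}(1-e^{-\bar cn/N})\Big\}\Big|\to0.$$

With (12), this proves (4). The variance behaves like $\bar c\bar vn^2/(2N)$ when $n/N$ is small. When $n/N$ is large it behaves like $\bar vn$, the variance of $S$ under a single exact draw from $\pi$.

### 2·4. *The limit distribution*

Consider Kingman's (1982) coalescent on the positive integers, in which each pair of blocks merges at rate 1. Let $H(t)$ be the sum of the squared block frequencies at time $t$. This process is nondecreasing and has mean $1-e^{-t}$.

**Theorem 3.** *Let $n,N\to\infty$, with Condition 1 holding for fixed constants and $\mathrm{var}_\pi(S)\ge n/b$. Suppose either that $n=o(N^2)$, or that the bootstrap filter is used and (3) holds. Put $\Delta=\Gamma^{-1/2}\{\hat I_n-E(\hat I_n)\}$.*

(a) *If $\min(n/N,N/n)\to0$, then $\Delta\to\mathcal N(0,1)$ in distribution.*

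(b) *If $n/N$ stays in a compact subset of $(0,\infty)$, then for every real $u$,*
$$E(e^{\mathrm iu\Delta})-E(e^{-u^2\mathcal H/2})\to0,\qquad\mathcal H=\frac1\Gamma\sum_{k=1}^nv_kH(t_k),\tag{13}$$
*and no subsequence of $\Delta$ has a normal limit.*

*Hence $\Delta$ is asymptotically normal if and only if $\min(n/N,N/n)\to0$. When $n=o(N^2)$, the centring $E(\hat I_n)$ may be replaced by $I_n$.*

With independent states and constant weights, the partial sums carried by the particles form a neutral Wright–Fisher population with additive mutations. Such populations and their scaling limit were studied by Moran (1975), Kingman (1976) and Dawson & Hochberg (1982). The form of our limit, and the duality argument used for part (b), come from that theory. What has to be shown here is that selection and dependence, neither of which is small, enter the leading term only through $c_k$ and $v_k$.

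## 3. Application to the score and observed information

### 3·1. *The score*

Let the model depend smoothly on a scalar parameter $\theta$, and take $\varphi_k=\partial\log\{f_\theta(x_k\mid x_{k-1})g_\theta(y_k\mid x_k)\}/\partial\theta$. Then $\hat I_n$ is the score estimate in Algorithm 1 of Poyiadjis et al. (2011). Those authors observed quadratic growth numerically in two models that violate (3). Theorem 1 covers both. In each, $f(\cdot\mid x)$ is $\mathcal N(\phi x,\sigma_V^2)$ with $|\phi|<1$, and $\mu$ is the stationary density.

In the linear Gaussian model, $g(\cdot\mid x)$ is $\mathcal N(x,\sigma_W^2)$. Given its neighbours and the data, $X_{j+1}$ is normal with a fixed variance $\varsigma^2$. The sum $\varphi_{j+1}+\varphi_{j+2}$ is quadratic in $X_{j+1}$. Its leading coefficient $a$ equals $(1+\phi^2)/\sigma_V^3$, $\sigma_W^{-3}$ or $-\phi/\sigma_V^2$ for $\theta=\sigma_V$, $\sigma_W$ or $\phi$, respectively. Thus $s_{j,2}\ge2a^2\varsigma^4$. Whenever $a\ne0$, $\sigma_n^2$ therefore grows at least quadratically for every data record and every proposal.

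In the stochastic volatility model, $g(\cdot\mid x)$ is $\mathcal N(0,\beta^2e^x)$. For each of the three parameters, the $\varphi_k$ are square integrable under the model. The sum $\varphi_2+\varphi_3$ is a nonconstant continuous function of $X_2$ for almost all values of its other arguments, and the conditional density of $X_2$ is positive. Hence $\bar v>0$, and Theorem 1(b) applies to data generated by the model.

These two models do not satisfy Condition 1, and we have not proved Theorems 2 and 3 for them.

### 3·2. *The observed information*

Let $\dot S=\sum_k\partial\varphi_k/\partial\theta$. Assuming that differentiation and integration may be interchanged, Louis' identity gives the observed information as $-E_\pi(\dot S)-\mathrm{var}_\pi(S)$. The same algorithm estimates it by
$$\Sigma_n=-\sum_iW_n^i\dot S(\xi_n^i)-\sum_iW_n^i\{S(\xi_n^i)-\hat I_n\}^2.$$

**Corollary 2.** *Assume Condition 1 and $|\partial\varphi_k/\partial\theta|\le b$. For all $n$ and all $N\ge N_0$,*
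$$\big|E(\Sigma_n)+\partial^2\log p_\theta(y_{1:n})/\partial\theta^2-\Gamma\big|\le C\Lambda\ell^{-1/2}.$$

So the quantity $\Gamma$ that gives the variance of the score estimate also gives the upward bias of the information estimate. If $\mathrm{var}_\pi(S)\ge n/b$ and $n,N\to\infty$, this bias is $o(n)$ if and only if $n/N\to0$.

## Appendix

### *Auxiliary results*

These results are needed for Theorems 2 and 3. We write $\nu(F)=\int F\,d\nu$, and $\|\cdot\|_p$ for the $L_p$ norm. Constants $C$ may change from line to line and may depend on $p$, but never on $k$, $n$ or $N$. The first lemma collects elementary expansions for self-normalized importance sampling.

**Lemma A1.** *Let $\nu$ be a probability measure, let $b^{-1}\le h\le b$, and put $\bar h=h\,\nu(1/h)$. Draw $\xi^1,\ldots,\xi^N$ independently from $\bar h^{-1}\nu$, where $N\ge2$. Let $\hat\nu$ give them masses proportional to $h(\xi^i)$, and put $\epsilon=\hat\nu-\nu$. For bounded complex $F$, write $\bar F=F-\nu(F)$ and $|F|_p=\nu(|\bar F|^p)^{1/p}$. Then, for $p\ge2$,*
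$$\|\epsilon(F)\|_p\le CN^{-1/2}|F|_p,\tag{A1}$$
$$|E\{\epsilon(F)\}+N^{-1}\nu(\bar h\bar F)|\le CN^{-3/2}|F|_2,\tag{A2}$$
$$|E\{\epsilon(F)\epsilon(F')\}-N^{-1}\nu(\bar h\bar F\bar F')|\le CN^{-3/2}|F|_4|F'|_4.\tag{A3}$$
*There is a function $R$ such that, for every bounded $D(z,z')$ vanishing when $z=z'$,*
$$E\{\hat\nu^{\otimes2}(D)\}=\nu^{\otimes2}(DR),\qquad\Big|R(z,z')-1-\frac{3\nu(\bar h)-2\bar h(z)-2\bar h(z')}N\Big|\le CN^{-3/2}.\tag{A4}$$
*If also $D\ge0$, then*
$$E\{|\epsilon(F)|\,\hat\nu^{\otimes2}(D)\}\le CN^{-1/2}\|F\|_\infty\,\nu^{\otimes2}(D).\tag{A5}$$

*Proof.* Write $\epsilon(F)=\alpha/\beta$, where $\alpha=N^{-1}\sum_i(\bar h\bar F)(\xi^i)$ and $\beta=N^{-1}\sum_i\bar h(\xi^i)\in[b^{-2},b^2]$. Both $\alpha$ and $\beta-1$ are averages of independent centred variables. The Marcinkiewicz–Zygmund inequality gives $\|\alpha\|_p\le CN^{-1/2}|F|_p$ and $\|\beta-1\|_p\le CN^{-1/2}$, which proves (A1).

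For (A2), use $\beta^{-1}=1-(\beta-1)+(\beta-1)^2/\beta$ and $E\{\alpha(\beta-1)\}=N^{-1}\nu(\bar h\bar F)$. For (A3), use $|\beta^{-2}-1|\le C|\beta-1|$ and $E(\alpha\alpha')=N^{-1}\nu(\bar h\bar F\bar F')$. In both cases Hölder's inequality bounds the remainder.

By exchangeability, the identity in (A4) holds with $R(z,z')=(1-N^{-1})E(\beta^{-2}\mid\xi^1=z,\xi^2=z')$. Under this conditioning, $\beta-1$ has mean $N^{-1}\{\bar h(z)+\bar h(z')-2\}$, second moment $N^{-1}\{\nu(\bar h)-1\}+O(N^{-2})$ and third absolute moment $O(N^{-3/2})$. Substituting these into $\beta^{-2}=1-2(\beta-1)+3(\beta-1)^2+O(|\beta-1|^3)$ gives the expansion of $R$.

Finally, (A5) follows from $\hat\nu^{\otimes2}(D)\le CN^{-2}\sum_{i\ne j}D(\xi^i,\xi^j)$ and $E\{|\epsilon(F)|\mid\xi^i,\xi^j\}\le CN^{-1/2}\|F\|_\infty$. □

Now assume Condition 1. Let $\mathcal F_k$ be generated by the algorithm up to time $k$, and write $E_k=E(\cdot\mid\mathcal F_k)$. Let $P_k$ extend a path by one transition of $\pi$, with density
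$$f(x_k\mid x_{k-1})g(y_k\mid x_k)p(y_{k+1:n}\mid x_k)/p(y_{k:n}\mid x_{k-1}).$$
Define $\hat\pi_0=\delta_{x_0}$ and
$$\hat\pi_k=\frac{\sum_ih_k(\xi_k^i)\delta_{\xi_k^i}}{\sum_ih_k(\xi_k^i)},\qquad\nu_k=\hat\pi_{k-1}P_k,\qquad\epsilon_k=\hat\pi_k-\nu_k,\qquad m_k=\hat\pi_k(U_k).$$
Since $h_n\propto w_n$, we have $m_n=\hat I_n-I_n$.

By (5), multiplying the conditional law of $\xi_k^i$ given $\mathcal F_{k-1}$ by $h_k$ gives a measure proportional to
$$\sum_aW_{k-1}^a\,p(y_{k:n}\mid X_{k-1}^a)\,\delta_{\xi_{k-1}^a}P_k\ \propto\ \nu_k,$$
where $X_{k-1}^a$ is the last state of $\xi_{k-1}^a$. Thus Lemma A1 applies conditionally on $\mathcal F_{k-1}$, with $(\nu,h,\hat\nu)=(\nu_k,h_k,\hat\pi_k)$.

From now on, a random variable is $O(a)$ if, for every $p$, its $L_p$ norm is at most $Ca$ for all $N\ge N_0(p)$. By Hölder's inequality such bounds may be multiplied. Only finitely many values of $p$ enter the proof of Theorem 2.

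Call $\psi$ *local at $k$* if it is a deterministic function of $(x_{k-1},x_k)$ bounded by a constant $C$. For such a function put $\psi_k=\psi-E_\pi(\psi)$ and $\psi_j=P_{j+1}\cdots P_k\psi_k$. Then $\psi_0=0$, and (9) gives $\|\psi_j\|_\infty\le C\rho^{k-j}$. Telescoping gives the identity below, and (A1) and (A2) give the two bounds:
$$\nu_k(\psi_k)=\sum_{j=1}^{k-1}\epsilon_j(\psi_j)=O(N^{-1/2}),\qquad|E\{\nu_k(\psi_k)\}|\le C/N.\tag{A6}$$

Applying the bound on $\|\psi_j\|_\infty$ to each of $\varphi_k,\ldots,\varphi_n$ and summing shows that $d_k$ is local at $k$. Also $P_kd_k=0$, so $\nu_k(U_k)=m_{k-1}$. The functions $h_k$ and $1/h_k$ are local, with means $c_k$ and 1 under $\pi$. Setting $\zeta_k=|\nu_k(h_k)-c_k|+|\nu_k(1/h_k)-1|$, we obtain
$$\|\bar h_k-h_k\|_\infty+|\nu_k(\bar h_k)-c_k|\le C\zeta_k=O(N^{-1/2}).\tag{A7}$$

The next lemma shows that the spread of $U_k$ among the particles is of order at most $\ell^{1/2}$, however long the record. Put
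$$Z_k=\ell^{-1/2}(U_k-m_{k-1}),\qquad Z_k^+=\ell^{-1/2}(U_k-m_k).$$

**Lemma A2.** *For each even $p\ge2$ and all $N\ge N_0(p)$, $E\{\nu_k(|Z_k|^p)\}+E\{\hat\pi_k(|Z_k^+|^p)\}\le C$.*

*Proof.* Put
$$D_k(z,z')=\{U_k(z)-U_k(z')\}^p,\quad Q_k=\hat\pi_k^{\otimes2}(D_k),\quad Q_k'=\nu_k^{\otimes2}(D_k),\quad K=1+\max_{k\le n}E(Q_k)<\infty.$$
In the binomial expansion of $D_k$ in $d_k(z)-d_k(z')$, the linear term integrates to zero. Since $d_k$ is bounded, Jensen's inequality gives
$$Q_k'\le Q_{k-1}+C(1+Q_{k-1})^{1-2/p}.\tag{A8}$$
In particular $E(Q_k')\le CK$. By Jensen's inequality again, it suffices to prove $K\le C\ell^{p/2}$.

By (A4), (A7) and the symmetry of $D_k$,
$$E(Q_k)\le\Big(1-\frac{c_k}N\Big)E(Q_k')-\frac4NE\,\nu_k^{\otimes2}[\{h_k(z)-c_k\}D_k]+\frac CNE(\zeta_kQ_k')+\frac{CK}{N^{3/2}}.\tag{A9}$$
We bound the two middle terms. Let $\psi$ be local at $k$, and regard $\psi_j$ as a function of the first path $z$.

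For the first of these terms, note that $\nu_j^{\otimes2}(\psi_jD_{j-1})=\hat\pi_{j-1}^{\otimes2}(\psi_{j-1}D_{j-1})$ and $|D_j-D_{j-1}|\le C(1+D_{j-1})^{1-1/p}$. Also $|R-1|\le C/N$ in (A4). Therefore
$$|E\,\nu_j^{\otimes2}(\psi_jD_j)-E\,\hat\pi_{j-1}^{\otimes2}(\psi_{j-1}D_{j-1})|\le C\rho^{k-j}K^{1-1/p},$$
$$|E\,\hat\pi_j^{\otimes2}(\psi_jD_j)-E\,\nu_j^{\otimes2}(\psi_jD_j)|\le C\rho^{k-j}K/N.$$
Summing over $j$ gives $|E\,\nu_k^{\otimes2}(\psi_kD_k)|\le C(K^{1-1/p}+K/N)$, which we use with $\psi=h_k$.

For the second, (A8) gives $Q_j'\le(1+\delta)Q_{j-1}+C_\delta$ for any $\delta>0$, and (A4) gives $E_{j-1}(Q_j)\le(1+C/N)Q_j'$. Choose $\delta$ and $N_0$ so that $(1+\delta)(1+C/N_0)\le\rho^{-1/2}$. Iteration yields $E_j(Q_k')\le C\rho^{-(k-j)/2}(1+Q_j)$ for $j<k$. By the identity in (A6), followed by (A1) and (A5),
$$E\{|\nu_k(\psi_k)|Q_k'\}\le C\sum_{j<k}\rho^{-(k-j)/2}E\{|\epsilon_j(\psi_j)|(1+Q_j)\}\le CN^{-1/2}K.$$
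Hence $E(\zeta_kQ_k')\le CN^{-1/2}K$.

Since $1\le c_k\le b\le N$, inequalities (A8) and (A9) now give
$$E(Q_k)\le(1-N^{-1})E(Q_{k-1})+C(K^{1-2/p}+N^{-1}K^{1-1/p}+N^{-3/2}K).$$
Here $Q_0=0$ and $\sum_{j=0}^{n-1}(1-N^{-1})^j\le\ell$, so
$$K\le1+C(\ell K^{1-2/p}+K^{1-1/p}+N^{-1/2}K).$$
For large $N$ the last term is absorbed on the left, and $K\le C\ell^{p/2}$ follows. □

The third lemma separates the accumulated value $U_k$ from the current state. Call a continuously differentiable $J:\mathbb R\to\mathbb C$ *admissible* if $|J(x)|+|J'(x)|\le C(1+x^2)$.

**Lemma A3.** *If $\psi$ is local at $k$, $J$ is admissible and $F=J(Z_k)$, then*
$$\nu_k(\psi F)=E_\pi(\psi)\,\nu_k(F)+O(\ell^{-1/2}),\tag{A10}$$
$$E_{k-1}\{\epsilon_k(F)\}=O(N^{-1}\ell^{-1/2}).\tag{A11}$$
*If also $F'=J_1(Z_k)$, with $J_1$ and $JJ_1$ admissible, then*
$$E_{k-1}\{\epsilon_k(F)\epsilon_k(F')\}=\frac{c_k}N\{\nu_k(FF')-\nu_k(F)\nu_k(F')\}+O(N^{-1}\ell^{-1/2}).\tag{A12}$$

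*Proof.* We have $Z_j-Z_{j-1}^+=\ell^{-1/2}d_j$. By (A1) and Lemma A2, $Z_j-Z_j^+=\epsilon_j(Z_j)=O(N^{-1/2})$. The mean value theorem, (A1) and Lemma A2 give
$$\nu_j\{\psi_jJ(Z_j)\}-\hat\pi_{j-1}\{\psi_{j-1}J(Z_{j-1}^+)\}=\nu_j[\psi_j\{J(Z_j)-J(Z_{j-1}^+)\}]=O(\rho^{k-j}\ell^{-1/2}),$$
$$\hat\pi_j\{\psi_jJ(Z_j^+)\}-\nu_j\{\psi_jJ(Z_j)\}=\epsilon_j\{\psi_jJ(Z_j)\}+\hat\pi_j[\psi_j\{J(Z_j^+)-J(Z_j)\}]=O(\rho^{k-j}N^{-1/2}).$$
Summing these and using $\psi_0=0$ and $\ell\le N$ proves (A10).

By (A7) and (A10), $\nu_k(\bar h_kG)=c_k\nu_k(G)+O(\ell^{-1/2})$ for each of $G=1,F,F',FF'$. Hence $\nu_k(\bar h_k\bar F)=O(\ell^{-1/2})$ and $\nu_k(\bar h_k\bar F\bar F')=c_k\nu_k(\bar F\bar F')+O(\ell^{-1/2})$. Now apply (A2) and (A3), bounding their remainders by Lemma A2. □

### *Proof of Theorem 1*

This proof does not use Condition 1.

(a) Fix $k$ and a residue $r$ modulo $L$. Consider the blocks $\{j,\ldots,j+L\}$ with $j\equiv r$ and $1\le j\le k-L-1$. Let $\mathcal G$ be generated by those $X_i$, $i\le k$, that are not interior to any of these blocks. Then $h_k$ is $\mathcal G$-measurable, and $U_k$ is the total of the block sums in (7) plus a $\mathcal G$-measurable variable.

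Since $\pi$ is Markov, the block sums are independent given $\mathcal G$, with variances $s_{j,L}$. Thus $E_\pi(U_k^2\mid\mathcal G)\ge\sum_{j\equiv r}s_{j,L}$. Integrating, with or without the factor $h_k$, and averaging over $r$ gives
$$E_\pi(h_kU_k^2)\ge E_\pi(h_kT_{k,L}),\qquad E_\pi(U_k^2)\ge E_\pi(T_{k,L}).\tag{A13}$$
Because $E_\pi(1/h_k)=\eta_k(h_k>0)\le1$, the Cauchy–Schwarz inequality gives $\{E_\pi(T_{k,L}^{1/2})\}^2\le E_\pi(h_kT_{k,L})$. This proves (8).

If $s_{j,2}\ge s$, then $T_{k,2}\ge s(k-3)/2$ for $k\ge3$, and summation gives the stated bound. Under (3), the density of $X_{j+1}$ given $X_j=x$, $X_{j+2}=x''$ and the data is
$$\frac{f(x'\mid x)g(y_{j+1}\mid x')f(x''\mid x')}{\int f(z\mid x)g(y_{j+1}\mid z)f(x''\mid z)\,dz}\ge\frac{g_-}{\lambda^3g_+}\kappa(x').$$
A variance is the smallest mean squared deviation from a constant, so the stated value of $s$ follows.

(b) The variable $s_{j,L}$ is a fixed integrable function of $(X_j,X_{j+L},Y_{j+1:j+L})$. The joint process is ergodic, so $T_{k,L}/k\to\bar v_L=E_*(s_{1,L})/L$ almost surely and in $L_1$.

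Put $G_m=\inf_{k\ge m}(T_{k,L}/k)^{1/2}$, which increases to $\bar v_L^{1/2}$. By (8), $\sigma_n^2\ge\{E_*(G_m\mid Y_{1:n})\}^2\sum_{k=m}^nk$. Martingale convergence gives $\liminf n^{-2}\sigma_n^2\ge\{E_*(G_m\mid Y_{1:\infty})\}^2/2$ almost surely. Letting $m\to\infty$ and taking the supremum over $L$ proves the first claim.

For the second claim, shift time $k$ to 0. The densities defining $h_0^*$ exist: the states concerned have explicit densities once we also condition on their neighbours, and these can be averaged. The densities in (5) are conditional expectations of those defining $h_0^*$, given finite windows of observations. By martingale convergence they converge in $L_1$, jointly in the data and the state variables, as $k,n-k\to\infty$.

Along any such sequence, pass to a subsequence that converges almost everywhere. The denominator of $h_0^*$ is almost surely positive, and Fatou's lemma applies to the integral in (5). It follows that, for every finite $K$,
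$$E_*\{(h_k^*\wedge K-h_k)^+\}\to0\qquad(k,n-k\to\infty).\tag{A14}$$
For the bootstrap filter the integral equals 1, so in that case $h_k-h_k^*\to0$ in probability.

Now
$$h_kT_{k,L}\ge k\{\bar v_L(h_k^*\wedge K)-\bar v_L(h_k^*\wedge K-h_k)^+-K(\bar v_L-T_{k,L}/k)^+\}.$$
Sum the right-hand side over $k\le n$ and divide by $n^2$. By (A14) and the ergodic theorem, the result converges in $L_1$ to $\bar v_LE_*(h_0^*\wedge K)/2$. Its conditional expectation given $Y_{1:n}$ has the same limit in $L_1$, and by (8) it is at most $n^{-2}\sigma_n^2$. Since $K$ and $L$ are arbitrary, the claim follows. □

### *Proof of Theorem 2*

We begin with (c). The upper bound follows from $v_k\le C$ and $t_k\le bn/N$. For the lower bound, choose a constant $\delta>0$ so small that the last $\lfloor\delta n\rfloor$ of the $v_k$ sum to at most $n/(2b)$. Every other index has $t_k\ge\delta n/N$. Hence $\Gamma\ge n(1-e^{-\delta n/N})/(2b)\ge\Lambda/C$.

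(a) Write $m_k-m_{k-1}=\ell^{1/2}\epsilon_k(Z_k)=a_k+e_k$, where $a_k=E_{k-1}(m_k-m_{k-1})$. Then $\hat I_n-I_n=A+M$, with $A=\sum_ka_k$ and $M=\sum_ke_k$. Put
$$V_k=\hat\pi_k\{(U_k-m_k)^2\},\qquad V_k'=\nu_k\{(U_k-m_{k-1})^2\}=V_{k-1}+\nu_k(d_k^2).$$
Taking $F=F'=Z_k$ in (A11), (A1) and (A12) gives
$$a_k=O(N^{-1}),\qquad e_k=O(\ell^{1/2}N^{-1/2}),\qquad E_{k-1}(e_k^2)=c_kV_k'/N+O(\ell^{1/2}/N).\tag{A15}$$
In particular $\|A\|_2\le Cn/N$, which proves the bound on the bias.

Next, $V_k=V_k'+\ell\epsilon_k(Z_k^2)-\ell\{\epsilon_k(Z_k)\}^2$. By (A11), (A12) and (A1),
$$V_k=(1-c_k/N)V_k'+e_k'+r_k,$$
where $E_{k-1}(e_k')=0$, $e_k'=O(\ell N^{-1/2})$ and $r_k=O(\ell^{1/2}/N)$. Let $\gamma_k=\prod_{j=k}^n(1-c_j/N)$, with $\gamma_{n+1}=1$. Solving the recursion from $V_0=0$ gives
$$V_n=\sum_{k=1}^n\{\gamma_k\nu_k(d_k^2)+\gamma_{k+1}(e_k'+r_k)\}.\tag{A16}$$
Summing the recursion over $k$ and substituting (A16) gives
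$$\frac1N\sum_{k=1}^nc_kV_k'=\sum_{k=1}^n\{(1-\gamma_k)\nu_k(d_k^2)+(1-\gamma_{k+1})(e_k'+r_k)\}.$$

For $N\ge2b$ we have $0\le1-\gamma_k\le b\ell/N$ and
$$0\le e^{-t_k}-\gamma_k\le bt_ke^{-t_k}/N\le C\ell/N^2.\tag{A17}$$
Also $\nu_k(d_k^2)=v_k+O(N^{-1/2})$ by (A6), and $n\ell^{1/2}/N=\Lambda\ell^{-1/2}$. Combining these facts with (A15),
$$\sum_{k=1}^nE_{k-1}(e_k^2)=\Gamma+\sum_{k=1}^n(1-\gamma_{k+1})e_k'+O(\Lambda\ell^{-1/2}).\tag{A18}$$
Thus $|E(M^2)-\Gamma|\le C\Lambda\ell^{-1/2}$, and so $E(M^2)\le C\Lambda$. The Cauchy–Schwarz inequality yields
$$|\mathrm{var}(\hat I_n)-\Gamma|\le C\Lambda\ell^{-1/2}+C\{\Lambda\,\mathrm{var}(A)\}^{1/2}+\mathrm{var}(A).\tag{A19}$$
Finally,
$$E(A^2)/\Lambda\le Cn/(N\ell)=C\max(N^{-1},nN^{-2}),\tag{A20}$$
which gives (11) for $n\le N^2$.

(b) By (A19) it suffices to prove
$$\mathrm{var}(A)\le C\Lambda N^{-1}\log N.\tag{A21}$$
For $n\le N$ this follows from (A20). For $n>N$, where $\Lambda=n$, we use two properties of the bootstrap filter under (3).

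First, the vector of the $N$ current particle states is a Markov chain. By Karjalainen et al. (2023, Thm 3.1), for $N\ge2$ its laws after $L$ steps from any two configurations, starting at any time, are within total variation distance $(1-\varepsilon)^{\lfloor L/(C\log N)\rfloor}$. Here $\varepsilon>0$ and $C$ depend only on the constants in (3).

Second, given the states of all particles at all times, the parent indices are independent. The parent of $X_k^i$ is $a$ with probability proportional to $g(y_{k-1}\mid X_{k-1}^a)f(X_k^i\mid X_{k-1}^a)$. This probability is at least $\delta/N$, where $\delta=\lambda^{-2}g_-/g_+$. Two distinct lineages therefore merge with probability at least $\delta/N$ at each step. Hence a generation has no common ancestor $L$ steps earlier with probability at most $N^2(1-\delta/N)^L$; compare Jacob et al. (2015).

For $k-j\ge2$, put $L=\lfloor(k-j)/2\rfloor$ and $i=k-L$. Split $a_k=a'+a''$, where
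$$a'=E_{k-1}\{\epsilon_k(U_k-U_i)\},\qquad a''=E_{k-1}\{\epsilon_k(U_i)\}.$$
The function $U_k-U_i$ depends only on $x_{i:k}$ and is bounded by $CL$. Bootstrap weights depend only on current states, so $E_i(a')$ is a function of the particle states at time $i$, bounded by $CL$. Since $i-j\ge L$, the first property gives
$$|E_j(a')-E(a')|\le CL(1-\varepsilon)^{\lfloor L/(C\log N)\rfloor}\le CNe^{-L/(CN)}.$$

The term $a''$ vanishes if generation $k-1$ has a common ancestor at time $i$. In all cases,
$$|a''|\le2\max_l|U_i(\xi_i^l)-m_i|\le C(NV_i)^{1/2}=O(N),$$
because every mass of $\hat\pi_i$ is at least $b^{-2}/N$. Hölder's inequality and the second property give $\|a''\|_2\le CN^{3/2}e^{-L/(CN)}$.

Together with $a_j,a_k=O(N^{-1})$, these bounds imply
$$|\mathrm{cov}(a_j,a_k)|\le C\min\{N^{-2},\,N^{1/2}e^{-(k-j)/(CN)}\},$$
and this also holds for $k-j\in\{0,1\}$. Sum over $k\ge j$, splitting where $k-j$ is a large multiple of $N\log N$. The sum is at most $CN^{-1}\log N$. Summing over $j$ proves (A21). □

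### *Proof of Theorem 3*

By Theorem 2(c), $\Gamma$ and $\Lambda$ are of the same order. By (A20) or (A21), $\mathrm{var}(A)/\Gamma\to0$. If $n=o(N^2)$, then (A20) also gives $E(A)/\Gamma^{1/2}\to0$, which justifies the change of centring.

(a) The martingale sum on the right of (A18) has $L_2$ norm at most
$$C(\ell/N)\,n^{1/2}\ell N^{-1/2}=C\Lambda\{\min(n/N,N/n)\}^{1/2}.$$
Therefore $\Gamma^{-1}\sum_kE_{k-1}(e_k^2)\to1$ in probability. By (A15), $\Gamma^{-2}\sum_kE(e_k^4)\le C/n\to0$. These are the conditional variance and Lyapunov conditions of the martingale central limit theorem (Hall & Heyde, 1980, Cor. 3.1). Hence $\Gamma^{-1/2}M\to\mathcal N(0,1)$.

(b) Here $n$, $\ell$, $\Gamma$ and $N$ are all of the same order. Fix an integer $r$, and let $u$ range over a bounded set. Implied constants may depend on $r$ and on this set. For a subset $B$ and a partition $\Pi$ of $\{1,\ldots,r\}$, put $u_B=u|B|/r$ and
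$$F_{k,B}=\exp(\mathrm iu_BN^{-1/2}U_k),\qquad\Phi_k(\Pi)=E\prod_{B\in\Pi}\hat\pi_k(F_{k,B}),\qquad\Phi_k'(\Pi)=E\prod_{B\in\Pi}\nu_k(F_{k,B}).$$
Each $F_{k,B}$ is an admissible function of $Z_k$ multiplied by an $\mathcal F_{k-1}$-measurable number of modulus 1, so Lemma A3 applies. For disjoint sets, $F_{k,B}F_{k,B'}=F_{k,B\cup B'}$.

Substitute $\hat\pi_k=\nu_k+\epsilon_k$ in $\Phi_k$ and expand the product. Terms with one factor $\epsilon_k$ contribute $O(N^{-3/2})$, by (A11). So do terms with three or more such factors, by (A1). Terms with two are given by (A12). Thus
$$\Phi_k=\Phi_k'+N^{-1}c_k\mathcal K\Phi_k'+O(N^{-3/2}),$$
where $\mathcal K$ is the generator of the coalescent on partitions of $\{1,\ldots,r\}$.

Next, a Taylor expansion and $P_kd_k=0$ give
$$\nu_k(F_{k,B})=\hat\pi_{k-1}(F_{k-1,B})-\frac{u_B^2}{2N}\nu_k(d_k^2F_{k-1,B})+O(N^{-3/2}).$$
Since $|F_{k,B}-F_{k-1,B}|\le CN^{-1/2}$, equation (A10) with $\psi=d_k^2$ shows that
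$$\nu_k(d_k^2F_{k-1,B})=v_k\hat\pi_{k-1}(F_{k-1,B})+O(N^{-1/2}).$$
Let $\mathcal D$ denote multiplication by $\mathcal D(\Pi)=\sum_{B\in\Pi}(|B|/r)^2$. We have shown that
$$\Phi_k=e^{c_k\mathcal K/N}\,e^{-u^2v_k\mathcal D/(2N)}\,\Phi_{k-1}+O(N^{-3/2}).$$
Both matrices are contractions in the supremum norm, and $\Phi_0=1$. Iterate, and evaluate at the partition into singletons. If $\Pi_r(t)$ denotes the coalescent restricted to $\{1,\ldots,r\}$, this gives
$$E\{\exp(\mathrm iuN^{-1/2}\bar U)\}=E\exp\Big[-\frac{u^2}{2N}\sum_{k=1}^nv_k\mathcal D\{\Pi_r(t_k)\}\Big]+O(N^{-1/2}),$$
where $\bar U$ is the average of $U_n$ over $r$ conditionally independent draws from $\hat\pi_n$.

It remains to let $r\to\infty$; the constants in the next two bounds do not depend on $r$. By Lemma A2, $E\{(\bar U-m_n)^2\}=E(V_n)/r\le CN/r$. Given the block frequencies at time $t>0$, the partition $\Pi_r(t)$ is obtained by assigning the $r$ labels to blocks independently (Kingman, 1982). As $\mathcal D$ is the proportion of ordered pairs of labels that share a block, $E|\mathcal D\{\Pi_r(t)\}-H(t)|\le Cr^{-1/2}$ uniformly in $t$. Letting $N\to\infty$ and then $r\to\infty$ gives
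$$E\{\exp(\mathrm iuN^{-1/2}m_n)\}-E\exp\Big\{-\frac{u^2}{2N}\sum_{k=1}^nv_kH(t_k)\Big\}\to0,$$
uniformly for bounded $u$. Replacing $u$ by $u(N/\Gamma)^{1/2}$ proves (13).

Suppose that a subsequence of $\Delta$ had a normal limit. We have $E(\mathcal H)=1$ and $\mathcal H\le CH(t^*)\le C$, where $t^*=\sup(bn/N)<\infty$. By (13) and the uniqueness of Laplace transforms, every weak limit of $\mathcal H$ along that subsequence would be constant. Hence $\mathcal H\to1$ in probability along it.

However, the number of blocks at time $t^*$ takes arbitrarily large values with positive probability. Given $m$ blocks, their frequencies in random order are uniform on the simplex (Kingman, 1982), so $H(t^*)$ has conditional mean $2/(m+1)$. Therefore
$$\mathrm{pr}(\mathcal H\le1/2)\ge\mathrm{pr}\{H(t^*)\le1/(2C)\}>0,$$
and the right-hand side does not depend on $n$ or $N$. This is a contradiction. □

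### *Proofs of the corollaries*

*Proof of Corollary 1.* The $h_k$ are uniformly bounded, and $h_k-h_k^*\to0$ in probability, as noted after (A14). Hence $\bar c<\infty$. Since $c_k=E_*(h_k\mid Y_{1:n})$, the ergodic theorem gives $n^{-1}\sum_{k\le tn}c_k\to t\bar c$ in $L_1$ for each $t\in(0,1]$.

Let $k=\lfloor tn\rfloor$. By (A13), $\sum_{j\le k}v_j=E_\pi(U_k^2)\ge E_\pi(T_{k,L})$, and $n^{-1}E_\pi(T_{k,L})\to t\bar v_L$ in $L_1$ for each $L$. As the $v_j$ are bounded, $\bar v<\infty$.

For the opposite inequality, condition $\pi$ on $X_1$ and $X_k$. By (3), the forward and backward transitions into interior states each dominate $\lambda^{-2}$ times a probability measure that does not depend on the current state. The oscillation of $E_\pi(\varphi_j\mid X_1,X_k)$ is therefore at most $C(\rho^j+\rho^{|k-j|})$, where (9) is used for $j>k$. Consequently $|E_\pi(U_k\mid X_1,X_k)|\le C$. Thus $E_\pi(U_k^2)\le E_\pi(s_{1,k-1})+C$, which has mean at most $k\bar v+C$ under the model.

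This upper bound in mean and the preceding lower bounds in probability force $n^{-1}\sum_{j\le tn}v_j\to t\bar v$ in probability. By monotonicity, both partial sum limits are uniform in $t$.

With $\tau=n/N$ and $G_\tau(s)=(1-e^{-\tau s})/\min(1,\tau)$, we have
$$\frac\Gamma\Lambda=\frac1n\sum_{k=1}^nv_k\,G_\tau\Big(\frac1n\sum_{j=k}^nc_j\Big).$$
Uniformly in $\tau$, the functions $G_\tau$ are bounded on $[0,b]$ and Lipschitz on $[\delta,b]$ for each $\delta>0$. So $\Gamma/\Lambda-\bar v\int_0^1G_\tau(\bar cs)\,ds\to0$ in probability, uniformly in $N$. This is the second assertion.

Finally, let $N\to\infty$ at fixed $n$. The central limit theorem, Fatou's lemma and Theorem 2(a) give
$$n^{-2}\sigma_n^2\le\lim_{N\to\infty}\Gamma/\Lambda+Cn^{-1/2}.$$
The right-hand side tends to $\bar c\bar v/2$ in probability. Theorem 1(b) supplies the matching lower bound, which is trivial if $\bar v=0$. □

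*Proof of Corollary 2.* We have $\Sigma_n=-\hat\pi_n(\dot S)-V_n$. Theorem 2(a), applied to $\dot S$, bounds the bias of $\hat\pi_n(\dot S)$ by $Cn/N=C\Lambda/\ell$. Taking expectations in (A16), and using (A17) and the second bound in (A6), gives
$$E(V_n)=\sum_{k=1}^nv_ke^{-t_k}+O(\Lambda\ell^{-1/2})=\mathrm{var}_\pi(S)-\Gamma+O(\Lambda\ell^{-1/2}).$$
The result follows from Louis' identity. □

## References

Bérard, J., Del Moral, P. & Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Prob.* **19**, no. 94.

Cappé, O., Moulines, E. & Rydén, T. (2005). *Inference in Hidden Markov Models*. New York: Springer.

Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32**, 2385–411.

Dau, H.-D. & Chopin, N. (2023). On backward smoothing algorithms. *Ann. Statist.* **51**, 2145–69.

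Dawson, D. A. & Hochberg, K. J. (1982). Wandering random measures in the Fleming–Viot model. *Ann. Prob.* **10**, 554–80.

Del Moral, P. (2004). *Feynman–Kac Formulae*. New York: Springer.

Del Moral, P., Doucet, A. & Singh, S. S. (2010). Forward smoothing using sequential Monte Carlo. arXiv:1012.5390.

Del Moral, P., Gerber, M. & Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

Dubarry, C. & Le Corff, S. (2013). Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. *Bernoulli* **19**, 2222–49.

Hall, P. & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Jacob, P. E., Murray, L. M. & Rubenthaler, S. (2015). Path storage in the particle filter. *Statist. Comp.* **25**, 487–96.

Johansen, A. M. & Doucet, A. (2008). A note on auxiliary particle filters. *Statist. Prob. Lett.* **78**, 1498–504.

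Karjalainen, J., Lee, A., Singh, S. S. & Vihola, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

Kingman, J. F. C. (1976). Coherent random walks arising in some genetical models. *Proc. R. Soc. Lond.* A **351**, 19–31.

Kingman, J. F. C. (1982). The coalescent. *Stoch. Proces. Appl.* **13**, 235–48.

Koskela, J., Jenkins, P. A., Johansen, A. M. & Spanò, D. (2024). Genealogical processes of sequential Monte Carlo methods and other non-neutral population models under rapid mutation. arXiv:2406.16465.

Moran, P. A. P. (1975). Wandering distributions and the electrophoretic profile. *Theor. Pop. Biol.* **8**, 318–30.

Olsson, J. & Westerborn, J. (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli* **23**, 1951–96.

Peligrad, M. (2020). A new CLT for additive functionals of Markov chains. *Stoch. Proces. Appl.* **130**, 5695–708.

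Pitt, M. K. & Shephard, N. (1999). Filtering via simulation: auxiliary particle filters. *J. Am. Statist. Assoc.* **94**, 590–9.

Poyiadjis, G., Doucet, A. & Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika* **98**, 65–80.
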